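\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Global regional controllability: Kawahara equation]{Small-time global approximate regional controllability of the Kawahara equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear Kawahara equation on an interval $(0,L)$, with homogeneous boundary conditions and a force supported in an arbitrary open subinterval. We prove that, in any time and from any initial state in $L^2$, the solution can be brought arbitrarily close to any target in $L^2(a,b)$, whenever $0<a<b<L$. No smallness is assumed. The approximation extends to the right endpoint in the $L^2$ norm with weight $(L-x)^\alpha$, $\alpha>7$. To the right of the control region, where the linear equation behaves like a parabolic one, the control launches a train of fast solitary waves. Their interaction is inelastic, and we show that the wake it leaves can approximate any function. To the left we use the interaction of two wave packets. Approximation up to the endpoints without a weight is left open.
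\end{abstract}
\maketitle

\section{Introduction}
\subsection{Presentation of the problem}
The Kawahara equation \cite{Kawahara} is a model for long waves in which third and fifth order dispersion compete. We consider the control system
\begin{equation}\label{sys}
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=f&\text{in }(0,T)\times(0,L),\\
u(t,0)=u_x(t,0)=0&\text{in }(0,T),\\
u(t,L)=u_x(t,L)=u_{xx}(t,L)=0&\text{in }(0,T),\\
u(0,x)=u_0(x)&\text{in }(0,L),
\end{cases}
\end{equation}
where $u$ is real and the force $f$ acts only in an interval $\omega=(l_1,l_2)$.

Short linear waves travel to the left. On the right of $\omega$ they are exponentially attenuated, and the linear system behaves there like a heat equation. We ask whether the nonlinear system can nevertheless be steered there, quickly and between large states.

\medskip
\noindent\emph{Given any time $T$, any states $u_0,u_1$ and a region $(a,b)$, possibly far to the right of $\omega$, is there a control for which $u(T)$ is close to $u_1$ on $(a,b)$?}
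\medskip

The parabolic analogy suggests a negative answer. The viscous Burgers equation has the same nonlinearity, and Fursikov and Imanuvilov \cite{FI} showed that its solutions obey, away from the control region, a bound independent of the control. We prove that for \eqref{sys} the answer is positive whenever $0<a<b<L$.

\subsection{Previous results}
Glass and Guerrero \cite{GG} obtained local boundary controllability results for fifth order KdV equations. Chen \cite{Chen} proved the local null controllability of \eqref{sys} for every $\omega$. Our starting point is the following regional result of Capistrano-Filho and Gomes \cite[Theorem 1.2]{CG}, whose KdV counterpart is in \cite{CPR}.

\medskip
\noindent\textbf{Theorem A.} \emph{Let $T>0$ and $0<l_1<l_1'<l_2<L$. If $u_0,u_1$ are small enough in $L^2(0,L)$, there is $f\in L^2(0,T;H^{-2}(0,L))$, supported in $\omega$, such that $u(T)=u_1$ on $(0,l_1')$ and $u(T)=0$ on $(l_2,L)$.}
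\medskip

Thus the data are small, and the only target to the right of $\omega$ is zero. Targets holomorphic in a large disc are reached by boundary controls in \cite{CS} for the linear Kawahara equation, and in \cite{LRR} for a class of nonlinear equations with small data.

The global results that we know of concern other settings. On the circle, Zhao and Zhang \cite{ZZ} control large states in large time. Ahamed and Mondal \cite{AM} obtain approximate controllability on the circle in any time, with a force made of two Fourier modes, which acts everywhere. For KdV on an interval, Chapouly \cite{Chapouly} uses boundary controls together with a spatially uniform force. To our knowledge, no small-time result for large data was available for \eqref{sys} with $\omega$ in the interior.

Several ideas in our proof have precedents. Gagnon \cite{Gagnon} used KdV multi-solitons to transport particles, and Mu\~noz \cite{Munoz} controlled the speed of a gKdV soliton. Martel and Merle \cite{MM} constructed an approximate solution for two nearly equal solitons of the quartic gKdV equation, found that it has a tail, and deduced that the interaction is inelastic. Section \ref{right} follows their scheme of construction, and its energy method comes from \cite{Weinstein,MMT}. What we add is that the tail of a long train can be prescribed, and that the construction survives the boundary conditions of \eqref{sys}. Finally, Niu and Xiang \cite{NX} recently used WKB packets launched from the control region to prove small-time global controllability of the cubic Schr\"odinger equation on the circle. Section \ref{left} also uses such packets, through a different interaction.

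\subsection{Main results}
Our first result holds for every control interval, in every time and for data of any size.

\begin{theorem}\label{thm1}
Let $T>0$, $\omega=(l_1,l_2)$ with $0\le l_1<l_2\le L$, $a\in(0,L)$ and $\alpha>7$. For all $u_0,u_1\in L^2(0,L)$ and $\delta>0$ there is $f\in L^2(0,T;L^2(0,L))$, with $\supp f\subset(0,T)\times\omega$, such that the solution of \eqref{sys} satisfies
\[
\int_a^L|u(T,x)-u_1(x)|^2(L-x)^\alpha\,dx\le\delta .
\]
If $l_1=0$, one may also take $a=0$. In particular, for all $0<a<b<L$, the restrictions to $(a,b)$ of the states reachable from $u_0$ at time $T$ are dense in $L^2(a,b)$.
\end{theorem}

Combining this with Theorem A gives a statement on the whole interval, in which smallness is required only on $(0,l_2)$.

\begin{theorem}\label{thm2}
Let $T>0$, $0<l_1<l_1'<l_2<L$ and $\alpha>7$. There is $\delta_0>0$ with the following property. If $u_0,u_1\in L^2(0,L)$ have norm at most $\delta_0$ in $L^2(0,l_2)$, then for every $\delta>0$ there is $f\in L^2(0,T;H^{-2}(0,L))$, supported in $\omega$, such that
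\[
u(T)=u_1\ \text{ on }(0,l_1'),\qquad \int_0^L|u(T,x)-u_1(x)|^2(L-x)^\alpha\,dx\le\delta .
\]
\end{theorem}

The mechanism on the right of $\omega$ is as follows. The control creates finitely many solitary waves of width $\e$, with height and speed of order $\e^{-4}$, at mutual distances of order $\e|\log\e|$. They cross the interval so fast that the rest of the solution has no time to evolve. Two neighbouring waves hold some mass between them, in an amount which depends on their distance. If their speeds differ slightly, this mass is released along the way and forms a wake of size one. Each gap contributes a damped sinusoid, and sums of these are dense. We stop just before the train reaches $x=L$.

Section \ref{prel} collects facts about free solutions and solitary waves. Sections \ref{right} and \ref{left} treat the right and the left of the control region. The theorems are proved in Section \ref{proofs}, and Section \ref{comments} contains comments and open problems.

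\section{Free solutions and solitary waves}\label{prel}
We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the norm and the scalar product of $L^2$.

\subsection{The free system}
Set
\begin{gather*}
\mathcal X_T=C([0,T];L^2(0,L))\cap L^2(0,T;H^2_0(0,L)),\\
\mathcal D=\{u\in H^5(0,L)\cap H^2_0(0,L):\ u_{xx}(L)=0\}.
\end{gather*}
We use the following known facts \cite{DL,FL}. For $u_0\in L^2$ and $f\in L^2(0,T;H^{-2})$, system \eqref{sys} has a unique solution in $\mathcal X_T$, which depends continuously on the data. If $f=0$ we call the solution \emph{free} and write $u(t)=S(t)u_0$; then $\|u(t)\|\le\|u_0\|$. If moreover $u_0\in\mathcal D$, the solution is \emph{regular}, that is, $u\in C([0,T];\mathcal D)$ and $u_t\in\mathcal X_T$.

\begin{lemma}\label{smooth}
If $u_0\in L^2(0,L)$, then $S(t)u_0\in\mathcal D$ for $t>0$. If $u_0\in\mathcal D$, then $\|S(t)u_0\|_{H^5}\le C(1+\|u_0\|_{H^5})^C$ for $t\ge0$, where $C=C(L)$.
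\end{lemma}
\begin{proof}
Let $u$ be regular, $z=u_t$, $B=1+\|u_0\|$ and $Y=\int(1+x)z^2$. The function $z$ solves the linear system with force $-(uz)_x$. The multiplier $2(1+x)z$ gives
\[
Y'+5\|z_{xx}\|^2\le\|z\|^2+2\int uz\,((1+x)z)_x\le CB\|z\|^{5/4}\|z_{xx}\|^{3/4}.
\]
The equation gives $\|z\|_{H^{-5}}\le CB^2$, so $\|z\|\le CB^{4/7}\|z_{xx}\|^{5/7}$ by interpolation. By Young's inequality, $Y'+cB^{-8/5}Y^{7/5}\le CB^C$. Hence $Y(t)$ is bounded both by $Y(0)+CB^C$ and by $CB^C(1+t^{-5/2})$. The equation and the Gagliardo--Nirenberg inequalities also give $\|u\|_{H^5}\le C\|z\|+CB^C$. This proves the second assertion, and the first follows by density.
\end{proof}

\subsection{The solitary wave}
At high speed the lower order terms become negligible, and the profile equation is
\begin{equation}\label{Q}
Q''''+Q=\tfrac12Q^2\quad\text{on }\R .
\end{equation}
Put $\lambda=e^{i\pi/4}$ and $\kappa=\re\lambda=1/\sqrt2$. Let $\Lambda=Q+\frac14yQ'$ be the derivative at $c=1$ of the profile $cQ(c^{1/4}y)$ of speed $c$. Since $\int Q=\frac12\|Q\|^2$ by \eqref{Q}, we have
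\begin{equation}\label{37}
P:=\la Q,\Lambda\ra=\tfrac78\|Q\|^2,\qquad\int\Lambda=\tfrac37P .
\end{equation}

\begin{lemma}\label{ground}
Equation \eqref{Q} has a nonzero even solution such that:
\begin{itemize}
\item[(i)] $|Q^{(n)}(y)|\le C_ne^{-\kappa|y|}$ for all $n$, and $\int Q^2e^{\lambda y}dy\ne0$;
\item[(ii)] the operator $\cL_0=\partial^4+1-Q$ has kernel $\R Q'$, and $\la\cL_0w,w\ra\ge c\|w\|_{H^2}^2$ for all $w\perp Q,Q'$, with $c>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\|w\|_*^2=\|w''\|^2+\|w\|^2$. The infimum $m$ of $\|w\|_*^6/(\int w^3)^2$ is attained, by concentration-compactness (see \cite{Lev}). Replacing $\hat w$ by $|\hat w|$, we obtain an even minimizer. A multiple $\phi$ of it solves $\phi''''+\phi=\phi^2$, and then $\|\phi\|_*^2=\int\phi^3=m$. We set $Q=2\phi$.

(i) The origin is a hyperbolic equilibrium of \eqref{Q}, so $Q$ decays exponentially. Levinson's theorem, applied to the linear equation $w''''+(1-Q/2)w=0$, gives the stated bounds, and
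\[
Q(y)=\re(q_\infty e^{-\lambda y})+o(e^{-\kappa y})\quad(y\to+\infty),\qquad q_\infty\neq0 .
\]
The kernel of $(1+\partial^4)^{-1}$ is $G(y)=\frac12\re(\lambda e^{-\lambda|y|})$. From $Q=\frac12G*Q^2$ we get $q_\infty=\frac\lambda4\int Q^2e^{\lambda y}dy$.

(ii) Stationarity under dilations gives $\|\phi\|^2=11\|\phi''\|^2$, so $\|\phi\|^2=\frac{11}{12}m$. The test function $e^{-y^2/6}$ gives $m\le\frac32\sqrt{3\pi}\,(13/12)^3<6$. Moreover $\|G\|^2=3/(8\sqrt2)$. The operator $\mathcal Bw=G*(\phi w)$ is compact and self-adjoint on $(H^2,\|\cdot\|_*)$, and
\[
\operatorname{tr}\mathcal B^2=\iint\phi(y)\phi(z)G(y-z)^2\,dy\,dz\le\|\phi\|^2\|G\|^2<\frac{33}{16\sqrt2}<\frac32 .
\]
Now $\mathcal B\phi=\phi$ and $\mathcal B\phi'=\frac12\phi'$. So all the remaining eigenvalues have modulus less than $\frac12$. Since $\cL_0=(1+\partial^4)(1-2\mathcal B)$, the operator $\cL_0$ has exactly one negative eigenvalue, and its kernel is $\R Q'$. Finally, $\cL_0\Lambda=-Q$ and $\la\cL_0\Lambda,\Lambda\ra=-P<0$. The coercivity follows by the usual argument \cite{Weinstein}.
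\end{proof}

\subsection{The interaction function}
Set
\[
F=\tfrac12Q^2,\qquad U=F*Q,\qquad K(r)=\tfrac47(Q*Q)(r)+\tfrac37\,rU'(r).
\]
The function $U$ is even, and $U^{(n)}(r)=O(e^{-\kappa|r|})$. We shall see that $K(r)$ is, to leading order, the mass held by two waves at distance $r$.

\begin{lemma}\label{inter}
There is $\gamma\in\mathbb C\setminus\{0\}$ such that, with $\Theta(r)=\re(\gamma e^{-\lambda r})$,
\[
K'(r)=-r\,\Theta(r)+O(e^{-\kappa r})\quad\text{as }r\to+\infty .
\]
Moreover, the finite sums
\begin{equation}\label{sums}
\Phi(x)=\sum_j\mu_j\,\Theta(\rho_j+\mu_jx),\qquad\mu_j,\rho_j\in\R,
\end{equation}
are dense in $C([0,L])$.
\end{lemma}
\begin{proof}
Since $\hat Q=\hat F/(1+\xi^4)$ and $\widehat{rU'}=-(\xi\hat U)'$,
\begin{equation}\label{Khat}
\hat K(\xi)=\frac{(4+12\xi^4)\hat F^2}{7(1+\xi^4)^2}-\frac{3(\xi\hat F^2)'}{7(1+\xi^4)} .
\end{equation}
The function $\hat F$ is holomorphic for $|\im\xi|<2\kappa$ and rapidly decreasing in smaller strips. By Lemma \ref{ground}(i) it does not vanish at $i\lambda$ and $i\bar\lambda$, and $4+12\xi^4=-8$ at these points. They are therefore double poles of $\hat K$. Moving the contour of the inversion formula to $\im\xi=3\kappa/2$ gives the asymptotics.

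The closure $\mathcal P$ of the sums \eqref{sums} is stable under addition. We have $\Theta(r+\sqrt2\pi)=-e^{-\pi}\Theta(r)$, and the numbers $n(-e^{-\pi})^k$ with $n,k\in\mathbb N$ are dense in $\R$. Hence $\mathcal P$ is a vector space containing $\Theta(\rho+\mu x)$ for all $\rho$ and all $\mu\ne0$. Taking derivatives at $\mu=0$, we see that it contains $x^n\Theta^{(n)}(\rho)$, and so all polynomials.
\end{proof}

\section{Controllability on the right: Trains of solitary waves}\label{right}
Let $\|w\|_\alpha^2=\int_0^Lw^2(L-x)^\alpha dx$. The main step of the paper is the following.

\begin{proposition}\label{propR}
Let $\bar u$ be a regular free solution on $[T_0,T]$, and let $\varphi\in L^2(0,L)$ vanish on $(0,l_1)$. For all $\alpha>7$ and $\delta>0$ there are $\tau\in(0,T-T_0)$ and $\psi\in C_c^\infty(\omega)$ such that
\[
\big\|S(\tau)\big(\bar u(T-\tau)+\psi\big)-\bar u(T)-\varphi\big\|_\alpha\le\delta .
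\]
\end{proposition}

For a point $x_0\in\omega$ we use the variables
\[
t=T-\tau+\e^5s,\qquad x=x_0+\e z,\qquad v=\e^4u,\qquad y=z-s .
\]
The free equation becomes
\begin{equation}\label{resc}
v_s=\partial_z\big(Dv-\tfrac12v^2\big),\qquad D=\partial^4-\e^2\partial^2-\e^4,
\end{equation}
on $J=(-x_0/\e,(L-x_0)/\e)$. We let $\e\to0$ along the sequence defined by
\[
d=2\sqrt2\,\pi n,\qquad\eta=e^{-\kappa d},\qquad\e^3=d\,\eta,\qquad n\to\infty .
\]
Thus $d\simeq|\log\e|$ and $\Theta(d+\rho)=\eta\,\Theta(\rho)$.

\subsection{The train and its correctors}
By Lemma \ref{ground}(ii) and the implicit function theorem, the equation $(D+c)Q_c=\frac12Q_c^2$ has an even solution close to $Q$ for $(c,\e)$ close to $(1,0)$. For every $\kappa'<\kappa$, this solution depends smoothly on $(c,\e)$, near $(1,0)$, in the Sobolev spaces with weight $\cosh(\kappa'y)$.

Fix $N\ge2$, and let the parameters $(\xi,m)$ range over a fixed ball of $\R^N\times\R^N$. For $1\le j\le N$ put
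\begin{gather*}
y_j=jd+\xi_j,\qquad c_j=1+\e m_j,\\
R_j=Q_{c_j}(y-y_j),\qquad\Lambda_j=(\partial_cQ_c)|_{c=c_j}(y-y_j),\\
R=\sum_jR_j,\qquad I=\sum_{i<j}R_iR_j,\qquad\cL=D+1-R,\qquad X=\sum_jm_j\partial_{\xi_j}.
\end{gather*}
For a scalar $g(\xi,m)$, we write $g=\cO(\e^k)$ if $g$ and each of its derivatives are uniformly $O(\e^{k-\nu})$ for every $\nu>0$. If $g$ also depends on $y$, we require this in every Schwartz seminorm. Powers of $d$ are invisible in this notation, but not in the ordinary $O(\cdot)$.

We have $R_j=Q(y-y_j)+\cO(\e)$. For $i\neq j$, the product $R_iR_j$ is $\cO(\e^{3|i-j|})$ and equals $Q(y-y_i)Q(y-y_j)+\cO(\e^4)$. The analogous statements hold for derivatives and for the $\Lambda_j$. Differentiating the profile equation gives
\begin{equation}\label{kern}
\cL R_j'=-\e m_jR_j'+\cO(\e^3),\qquad\cL\Lambda_j=-R_j+\cO(\e).
\end{equation}
Take a partition of unity $\sum\chi_j^2=1$ at scale $d$, with $\chi_j=1$ near $y_j$, and apply Lemma \ref{ground}(ii) to each $\chi_jw$. The commutators are $O(1/d)$, so for small $\e$
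\begin{equation}\label{coer}
\la\cL w,w\ra\ge c\|w\|_{H^2}^2-C\sum_j\big(\la w,R_j\ra^2+\la w,R_j'\ra^2\big),\qquad w\in H^2(\R).
\end{equation}

Fix a smooth function $\chi$ with $\chi=1$ for $y\le-1$ and $\chi=0$ for $y\ge0$. Set $\theta=-(\chi+\chi'''')'$. Then $\int\theta=1$ and $\theta R_j=\cO(\e^3)$.

\begin{lemma}\label{solve}
Let $g=\cO(\e^k)$. There are scalars $p_j,q_j,h$ and a function $W$, all $\cO(\e^k)$, such that $W\perp R_j,R_j'$ for all $j$ and
\begin{equation}\label{cell}
\sum_j(p_j\Lambda_j-q_jR_j')+h\theta+g=\partial_y\cL W .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Psi_j=\cO(1)$ and $\Gamma=\cO(\e^k)$ be the Schwartz primitives of $\Lambda_j-\theta\int\Lambda_j$ and $g-\theta\int g$. The functions $\Psi_j$ and $X\Psi_j$ are uniformly bounded. With $h=-\int g-\sum p_j\int\Lambda_j$, equation \eqref{cell} reads
\[
\cL W=\sum_j(p_j\Psi_j-q_jR_j)+\Gamma .
\]
For given $(p,q)$, \eqref{coer} and the Lax--Milgram theorem give a unique $W\perp R_j,R_j'$ solving this equation up to an element of the span of the $R_j,R_j'$. It satisfies $\|W\|_{H^2}\le C(\sqrt d\,|p|+|q|+\|\Gamma\|)$. That element vanishes if and only if it is orthogonal to all the $R_i'$ and $\Lambda_i$. By \eqref{kern} and the orthogonality of $W$, these conditions are
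\begin{equation}\label{pq}
Pp_i=\la\Gamma,R_i'\ra+\cdots,\qquad Pq_i=\sum_jp_j\la\Psi_j,\Lambda_i\ra+\la\Gamma,\Lambda_i\ra+\cdots,
\end{equation}
where the dots are linear in $(p,q,W)$ with coefficients $\cO(\e)$. This is a small perturbation of an invertible triangular system. So there is a unique solution, and $|p|+|q|+\|W\|_{H^2}\le C\sqrt d\,\|\Gamma\|$.

The Schwartz seminorms of $W$ are estimated by iterating
\[
W=(D+1)^{-1}\Big(RW+\sum_j(p_j\Psi_j-q_jR_j)+\Gamma\Big).
\]
The solution is smooth in $(\xi,m)$, because we have inverted a smooth family of operators. Each derivative solves a problem of the same form, whose data involve lower order derivatives, once a combination of the $R_j,R_j'$ is subtracted to restore orthogonality. The bounds follow by induction.
\end{proof}

We apply the lemma twice:
\begin{align*}
g&=\partial_yI&&\text{gives}\quad(p,q,h_1,W_1)=\cO(\e^3),\\
g&=\e XW_1&&\text{gives}\quad(\tilde p,\tilde q,h_2,W_2)=\cO(\e^4).
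\end{align*}
From now on $W=W_1+W_2$ and $h=h_1+h_2$. The number $h$ will be the height of the wake.

\begin{lemma}\label{wake}
We have $h=\cO(\e^4)$ and, uniformly in $(\xi,m)$,
\[
\e^{-4}h=\sum_{j=1}^{N-1}(m_{j+1}-m_j)\,\Theta(\xi_{j+1}-\xi_j)+O(1/d).
\]
\end{lemma}
\begin{proof}
Write $g=O_1(\eta)$ if $|g|+|Xg|\le C\eta$. Every scalar which is $\cO(\e^4)$ has this property. Let $r_j=y_{j+1}-y_j$. In the first application of Lemma \ref{solve} we have $\Gamma=I$, and \eqref{pq} gives
\begin{equation}\label{pi}
Pp_i=-\sum_{j\ne i}U'(y_i-y_j)+\cO(\e^4)=O_1(\eta).
\end{equation}
Since $Q\Lambda=O(e^{-3\kappa|y|/2})$, we also have $\la I,\Lambda_i\ra=O_1(\eta)$. Hence $q_i$ and $h_1$ are $O_1(\eta)$.

Multiply the first equation \eqref{cell} by $y$ and integrate. We have $\int\cL W_1=(1-\e^4)\int W_1$, and $\Lambda_j$ is even about $y_j$. Using \eqref{37}, \eqref{pi} and the oddness of $U'$, we get
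\begin{equation}\label{massW}
\begin{split}
\int W_1&=\int I-\tfrac37P\sum_jp_jy_j+O_1(\eta)\\
&=\int I+\tfrac37\sum_{j<N}r_jU'(r_j)+O_1(\eta).
\end{split}
\end{equation}

Next, add the two equations \eqref{cell} and integrate against $1-\frac37R$. We examine each term.
\begin{itemize}
\item By \eqref{37}, $\la\Lambda_j,1-\frac37R\ra$ is both $\cO(\e)$ and $O(\e)$.
\item $\la R_j',1-\frac37R\ra=\cO(\e^3)$ and $\la\theta,1-\frac37R\ra=1+\cO(\e^3)$.
\item The right side gives $\frac37\la W,\cL R'\ra=\cO(\e^6)$, by \eqref{kern} and orthogonality.
\item $\la XW_1,R\ra=X\la W_1,R\ra+\sum m_j\la W_1,R_j'\ra=0$.
\item Since $I=\frac12R^2-\sum(D+c_j)R_j$ and $\la R',(D+1)R\ra=0$,
\[
\la\partial_yI,R\ra=\e\sum_{i\ne j}m_j\la R_i',R_j\ra=\e X\int I .
\]
\end{itemize}
It follows that
\[
h=-\e X\Big(\int W_1-\tfrac37\int I\Big)-\sum_jp_j\la\Lambda_j,1-\tfrac37R\ra+\cO(\e^5).
\]
In particular $h=\cO(\e^4)$. We have $\int I=\sum_{j<N}(Q*Q)(r_j)+\cO(\e^4)$, so \eqref{pi} and \eqref{massW} give
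\[
h=-\e\sum_{j<N}(m_{j+1}-m_j)K'(r_j)+O(\e\eta).
\]
By Lemma \ref{inter}, $K'(r_j)=-d\eta\,\Theta(\xi_{j+1}-\xi_j)+O(\eta)$. As $d\eta=\e^3$, the lemma follows.
\end{proof}

\subsection{The approximate solution}
Fix a sum $\Phi$ of the form \eqref{sums}, with $N-1$ terms. Choose $(\xi^0,m^0)$ with
\[
m^0_{j+1}-m^0_j=\mu_j,\qquad\xi^0_{j+1}-\xi^0_j=\rho_j+\mu_jx_0 .
\]
Starting from these values at $s=0$, let the parameters evolve by
\[
\dot\xi_j=\e m_j+q_j+\tilde q_j,\qquad\e\dot m_j=p_j+\tilde p_j .
\]
If the ball of parameters is large enough, the solution exists for $|s|\le L/\e$, with $m=m^0+o(1)$ and $\xi=\xi^0+\e s\,m^0+o(1)$. Along it, $d/ds=\e X+\cO(\e^2)\cdot\nabla_{\xi,m}$.

Let $\vartheta:\R\to[0,1]$ be smooth, with $\vartheta(x)=0$ for $x\le(l_1+x_0)/2$ and $\vartheta(x)=1$ for $x\ge x_0$. Define
\[
\Phi_\e(x)=\vartheta(x)\,\e^{-4}h\big(\xi(s),m(s)\big)\big|_{s=(x-x_0)/\e}.
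\]
By Lemma \ref{wake}, $\Phi_\e\to\vartheta\Phi$ uniformly on $[0,L]$, and each derivative of $\Phi_\e$ is $O(\e^{-\nu})$ for every $\nu>0$.

Fix $\beta>0$ such that $(1-2\beta)\alpha>7$, and set
\[
s_*=(L-x_0)/\e-\e^{-2\beta},\qquad\tau=\e^5s_* .
\]
Let $\zeta(y)=\zeta_0(\e^\beta y)$, where $\zeta_0\in C_c^\infty(-1,1)$ equals $1$ near $0$. Multiplication by $\zeta$ changes a function of class $\cO(1)$ by $O(\e^\infty)$ in every Sobolev norm. For $0\le s\le s_*$ define
\begin{gather*}
B=\e^4\bar u(t,x),\qquad Z=\e^4\chi(y)\,\Phi_\e(x_0+\e z),\\
V=B+Z+\zeta\,(R+W),\qquad Y_j=\partial_z(\zeta R_j).
\end{gather*}
For small $\e$, the function $V-B$ is smooth and compactly supported in $J$. At $s=0$ it equals $\e^4\psi(x)$ for some $\psi\in C_c^\infty(\omega)$.

\begin{lemma}\label{resid}
For small $\e$ and $0\le s\le s_*$,
\[
V_s-\partial_z\big(DV-\tfrac12V^2\big)=\sum_je_j(s)Y_j+\mathcal E,
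\]
where $|e_j|\le C\e^4$, $\|\mathcal E\|_{H^2}\le\e^{19/4}$, and $\mathcal E$ is compactly supported in $J$.
\end{lemma}
\begin{proof}
We may disregard $\zeta$. The function $B$ solves \eqref{resc}. With $s$-derivatives taken at fixed $z$, and up to $O(\e^{5-\nu})$ in $H^2$,
\begin{align*}
R_s-\partial_z(DR-\tfrac12R^2)&=\sum_j\big((p_j+\tilde p_j)\Lambda_j-(q_j+\tilde q_j)R_j'\big)+\partial_yI,\\
W_s-\partial_z(DW-RW)&=\e XW_1-\partial_y\cL W,\\
Z_s-\partial_zDZ&=h\theta .
\end{align*}
The three right sides add up to zero, by the choice of $W_1$ and $W_2$. The products $W^2$, $ZR$, $ZW$, $Z^2$, $BZ$ and $BW$ are $O(\e^{6-\nu})$ in $H^3$. For $ZR$ we use that $Z$ vanishes for $y\ge0$.

It remains to consider $\partial_z(BR_j)$. Since $\bar u$ is bounded in $H^5$, the first three $z$-derivatives of $B$ are uniformly $O(\e^5)$. Thus $\partial_z(BR_j)=e_jR_j'+O(\e^5)$ in $H^2$, where $e_j$ is the value of $B$ at $y=y_j$.
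\end{proof}

\subsection{Stability of the train}
Let $v$ be the regular free solution with $v(0)=V(0)$. By orthogonal projection, write
\[
v=V+A+r,\qquad A=\sum_ja_j(s)Y_j,\qquad\la r,Y_j\ra=0\quad(1\le j\le N).
\]

\begin{proposition}\label{stab}
For small $\e$ we have $\|r\|_{H^2(J)}\le C\e^{15/4}$ and $|a_j|\le C\e^{11/4}$ on $[0,s_*]$.
\end{proposition}
\begin{proof}
By continuity, it suffices to prove these bounds on an interval $[0,s_1]\subset[0,s_*]$ on which $\sum|a_j|+\|r\|_{H^2}\le\e^{5/2}$.

\emph{Step 1. The trace at the right endpoint.} The energy identity of Step 3 contains a boundary term of the wrong sign, which we estimate first. The function $w=v-B$ satisfies the five boundary conditions, and $w_s=\partial_z(Dw-Bw-\frac12w^2)$. For $\phi=e^{\mu y}$ with $\mu>0$,
\[
2\int\phi\,w\,\partial_z^5w\le\int\phi\,\big(-5\mu w_{zz}^2+5\mu^3w_z^2-\mu^5w^2\big)\le\tfrac{11}4\mu^5\int\phi w^2 ,
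\]
where we used $\int\phi w_z^2=\int\phi(-ww_{zz}+\frac{\mu^2}2w^2)$. The terms containing $\e$ or $B$ contribute at most $o(1)\int\phi w^2$, and $\phi_s=-\mu\phi$. With $\mu=\frac12$ we obtain
\[
\frac d{ds}\int\phi w^2\le\frac13\int\phi\,w^2\,(|w|-1).
\]
We have $\|w\|_{H^2}\le C$. For $y\ge\e^{-\beta}$ we have $w=r$, so there $|w|\le1$ and $w|_{s=0}=0$. Therefore
\[
\int\phi w^2\le C\e^{-1}\exp(\e^{-\beta}/2).
\]
On the last unit interval $J'$ of $J$ we have $y\ge\e^{-2\beta}-1$, whence $\|r\|_{L^2(J')}=O(\e^\infty)$. Lemma \ref{smooth} gives $\|r\|_{H^5(J')}\le\e^{-C}$. By interpolation, $r_{zzzz}=O(\e^\infty)$ at the right endpoint.

\emph{Step 2. The equation for $r$.} Put $\tilde V=V+A$, $b_j=\dot a_j+e_j$ and $\mathcal M=(D-\tilde V)r-\frac12r^2$. Then
\begin{gather*}
r_s=\partial_z\mathcal M-\sum_jb_jY_j+\mathcal G,\\
\mathcal G=-\mathcal E-AA_z-\sum_ja_j\big(\partial_sY_j-\partial_z((D-V)Y_j)\big).
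\end{gather*}
Each $R_j$ solves \eqref{resc} up to $\cO(\e^3)$. Differentiating this in $z$, we see that the coefficient of $a_j$ is $O(\e^{3-\nu})$ in $H^2$. Thus $\mathcal G$ is compactly supported and $\|\mathcal G\|_{H^2}\le C\e^{19/4}$. Differentiating $\la r,Y_j\ra=0$ gives
\begin{equation}\label{bj}
|b_j|\le C\big(\|r\|+\e^{19/4}\big).
\end{equation}
All the speeds are $1+O(\e)$. Hence, by \eqref{kern} and \eqref{bj},
\begin{equation}\label{slow}
\|(D+1-\tilde V)Y_j\|+\|(\partial_s+\partial_z)(\zeta R_j)\|+\|(\partial_s+\partial_z)\tilde V\|\le C\e ,
\end{equation}
with no logarithmic loss. In particular $|\la\mathcal M+r,Y_j\ra|\le C\e\|r\|$.

\emph{Step 3. The energy.} Set
\[
\mathcal H=\frac12\int_J\big(r_{zz}^2+\e^2r_z^2+(1-\e^4-\tilde V)r^2\big)-\frac16\int_Jr^3 .
\]
Since $r\in C_sH^5$ and $r_s\in L^2_sH^2_0$, we have $\dot{\mathcal H}=\la\mathcal M+r,r_s\ra-\frac12\int\tilde V_sr^2$. At the right endpoint $\mathcal M=r_{zzzz}$, so Step 1 gives $\la\mathcal M,\partial_z\mathcal M\ra\le O(\e^\infty)$. The boundary conditions give $\la r,\partial_z\mathcal M\ra\le-\frac12\int\tilde V_zr^2$. Also $|\la\mathcal M+r,\mathcal G\ra|\le C\|r\|_{H^2}\|\mathcal G\|_{H^2}$. With \eqref{bj} and \eqref{slow}, this yields
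\[
\dot{\mathcal H}\le C\e\|r\|_{H^2}^2+C\e^{17/2}.
\]
For $k_j=\la r,\zeta R_j\ra$ we compute
\[
\dot k_j=-\la\mathcal M+r,Y_j\ra+\la r,(\partial_s+\partial_z)(\zeta R_j)\ra-\sum_{i\ne j}b_i\la Y_i,\zeta R_j\ra+\la\mathcal G,\zeta R_j\ra ,
\]
so that $|\dot k_j|\le C\e\|r\|+C\e^{19/4}$.

Apply \eqref{coer} to the extension of $r$ by zero. For a large constant $C_0$, the quantity $\mathcal N=\mathcal H+C_0\sum k_j^2$ is at least $c\|r\|_{H^2}^2$. It satisfies $\mathcal N(0)=0$ and $\dot{\mathcal N}\le C\e\mathcal N+C\e^{17/2}$. Since $s_*\le L/\e$, Gronwall's lemma gives $\mathcal N\le C\e^{15/2}$. Then \eqref{bj} gives $|\dot a_j|\le C\e^{15/4}$, and so $|a_j|\le C\e^{11/4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propR}]
By Lemma \ref{inter} we can choose first $\Phi$, and then $x_0$ close to $l_1$, so that $\|\vartheta\Phi-\varphi\|_\alpha\le\delta/2$. At $s=s_*$,
\[
S(\tau)\big(\bar u(T-\tau)+\psi\big)-\bar u(T)=\e^{-4}Z+\e^{-4}r+\e^{-4}\big(\zeta(R+W)+A\big).
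\]
The first term tends to $\vartheta\Phi$ in $L^2(0,L)$. The norm of the second in $L^2(0,L)$ is $\e^{-7/2}\|r\|_{L^2(J)}\le C\e^{1/4}$. The third has norm $O(\e^{-7/2})$ in $L^2(0,L)$ and is supported where $L-x\le2\e^{1-2\beta}$. The square of its weighted norm is therefore $O(\e^{(1-2\beta)\alpha-7})$, which tends to zero. Since $\tau\to0$, it suffices to take $\e$ small.
\end{proof}

\section{Controllability on the left: Wave packets}\label{left}
The notation of this section is independent of that of Section \ref{right}.

\begin{proposition}\label{propL}
Let $0<a<l_1$, let $\bar u$ be a free solution on $[0,T]$, and let $\varphi\in L^2(a,l_1)$. For every $\delta>0$ there are $\tau\in(0,T)$ and $\psi\in C_c^\infty(\omega)$ such that
\[
\big\|S(\tau)\big(\bar u(T-\tau)+\psi\big)-\bar u(T)-\varphi\big\|_{L^2(a,l_1)}\le\delta .
\]
\end{proposition}

\subsection{The expansion}
With $t=T-\tau+\e^4\sigma$ and $v=\e^4u$, the free equation is
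\begin{equation}\label{resc2}
v_\sigma=\partial_x\big(\e^4(v_{xxxx}-v_{xx}-v)-\tfrac12v^2\big).
\end{equation}
Let $k_1=e^\rho$ and $k_2=e^{-\rho}$, where $\rho\ne0$ is rational. Put
\[
c_j=5k_j^4,\qquad w_j=1/c_j,\qquad E_j=e^{i(k_jx+k_j^5\sigma)/\e}.
\]
We look for a formal solution $\sum_{n\in\mathbb Z^2}v_nE_1^{n_1}E_2^{n_2}$ on the line, where $v_{-n}=\bar v_n$ and each $v_n$ is a power series in $\e$, without constant term, with smooth coefficients in $(\sigma,x)$. Writing $\Omega(\xi)=\xi^5+\e^2\xi^3-\e^4\xi$ and $\Xi_n=n\cdot k-i\e\partial_x$, the equations are
\begin{equation}\label{harm}
\big(n_1k_1^5+n_2k_2^5-i\e\partial_\sigma\big)v_n=\Omega(\Xi_n)v_n-\tfrac12\,\Xi_n\sum_{p+q=n}v_pv_q .
\end{equation}
Let $e_1,e_2$ be the basis of $\mathbb Z^2$. Given real functions $\phi_j\in C_c^\infty(\omega)$ and $u_*\in C_c^\infty(0,L)$, we prescribe $v_{e_j}=\e\phi_j$ and $v_0=\e^4u_*$ at $\sigma=0$.

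Since $k_1/k_2$ is transcendental, $(n\cdot k)^5\ne n_1k_1^5+n_2k_2^5$ unless $n\in\{0,\pm e_1,\pm e_2\}$. Hence the coefficients of $\e^m$ are determined by induction on $m$, in the following order. For nonresonant $n$ they are found algebraically. For $n=0$ they are found by integration in $\sigma$. For $n=\pm e_j$ they are then found by inverting $\partial_\sigma-c_j\partial_x$.

The induction shows that $v_n=O(\e^{|n_1|+|n_2|})$ and $v_0=O(\e^2)$. If $n_j\ne0$, then $v_n$ is supported in the $j$-th packet $\{x+c_j\sigma\in\supp\phi_j\}$. The mean $v_0$ is supported in the union of $\supp u_*$ and the region swept by the packets.

Put $P_j=\phi_j^2(x+c_j\sigma)$, $[\,\cdot\,]=\int_\R\cdot\,d\sigma$ and $\Pi(x)=[P_1P_2]$.

\begin{lemma}\label{deposit}
Suppose that both packets lie in $(0,a)$ at a time $\sigma_*>0$. Then, on $(a,l_1)$,
\[
v_0(\sigma_*)=\e^4\big(u_*-\mathfrak c\,\Pi'\big)+O(\e^5),
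\]
where $\mathfrak c$ depends only on $\rho$, and $\mathfrak c\to2/15$ as $\rho\to0$.
\end{lemma}
\begin{proof}
All identities below are between formal series, for $x\in(a,l_1)$. There, the $v_n$ with $n\neq0$ vanish for $\sigma\notin(0,\sigma_*)$. Write
\[
v_{e_j}=\e A_j,\qquad v_0=\e^2B,\qquad v_{(1,\pm1)}=\e^2A_\pm,\qquad v_{2e_j}=\e^2A_{jj}.
\]
Equation \eqref{harm} for $n=0$ is
\begin{equation}\label{mean}
B_\sigma=-\partial_x\Big(\sum_j|A_j|^2+\e^2\Big(\tfrac12B^2+\sum_\pm|A_\pm|^2+\sum_j|A_{jj}|^2\Big)\Big)+O(\e^4).
\end{equation}
For $n=e_1$, with $A=A_1$ and $\mathcal C=BA_1+A_+\bar A_2+A_-A_2+A_{11}\bar A_1$, it is
\begin{equation}\label{env}
\begin{split}
A_\sigma-c_1A_x={}&-i\e k_1^3(10A_{xx}-A)-\e^2k_1^2(10A_{xxx}-3A_x)\\
&-\e(ik_1+\e\partial_x)\mathcal C+O(\e^3).
\end{split}
\end{equation}
So $A_j=\phi_j+O(\e)$, where $\phi_j$ is now evaluated at $x+c_j\sigma$, and $B=-w_1P_1-w_2P_2+O(\e)$.

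Define
\[
g^\pm=\frac{k_1\pm k_2}{(k_1\pm k_2)^5-(k_1^5\pm k_2^5)}=\frac{\pm1}{5k_1k_2(k_1^2\pm k_1k_2+k_2^2)},
\]
and, with $\Sigma=k_1^4+k_1^2k_2^2+k_2^4$,
\[
G=-g^+-g^-=\frac2{5\Sigma},\qquad H=g^+-g^-=\frac{2(k_1^2+k_2^2)}{5k_1k_2\Sigma}.
\]
We view these as functions of two independent variables, and a subscript $j$ on them denotes $\partial/\partial k_j$. Solving \eqref{harm} for $n=(1,\pm1)$ to first order gives
\begin{align*}
A_+&=g^+A_1A_2-i\e(g_1^+\phi_1'\phi_2+g_2^+\phi_1\phi_2')+O(\e^2),\\
A_-&=g^-A_1\bar A_2-i\e(g_1^-\phi_1'\phi_2-g_2^-\phi_1\phi_2')+O(\e^2).
\end{align*}
Similarly $A_{11}=C_1A_1^2+i\e C_2\phi_1\phi_1'+O(\e^2)$. Here and below the $C_i$ are real constants whose values do not matter. Consequently
\begin{gather*}
\mathcal C=\Gamma\phi_1+O(\e),\qquad\Gamma=-(w_2+G)P_2+C_3P_1,\\
2\im(\bar A\mathcal C)=\e\big(G_1P_1'P_2-H_2P_1P_2'+C_4P_1P_1'\big)+O(\e^2).
\end{gather*}

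We use \eqref{env} to compute the $\sigma$-derivatives of $\im(\bar AA_x)$ and $|A|^2$, and integrate in $\sigma$. The terms containing only $\phi_1$ are exact derivatives and drop out. We obtain
\begin{align*}
c_1\partial_x[\im(\bar AA_x)]&=\e k_1[P_1\Gamma_x]+O(\e^2),\\
c_1\partial_x[|A|^2]&=-20\e k_1^3\partial_x[\im(\bar AA_x)]-2\e k_1[\im(\bar A\mathcal C)]\\
&\quad+\e^2[2P_1\Gamma_x+P_1'\Gamma]+O(\e^3).
\end{align*}
Hence, up to $O(\e^3)$,
\[
\partial_x[|A_1|^2]=\e^2w_1\Big((2w_2+2G+k_1H_2)[P_1P_2']-(w_2+G+k_1G_1)[P_1'P_2]\Big).
\]
The formula for $A_2$ is obtained by exchanging the indices. Since $c_1[P_1'P_2]+c_2[P_1P_2']=0$,
\[
[P_1'P_2]=\frac{w_1\Pi'}{w_1-w_2},\qquad[P_1P_2']=-\frac{w_2\Pi'}{w_1-w_2}.
\]
Now integrate \eqref{mean} over $(0,\sigma_*)$. The integrals $[P_j^2]$ do not depend on $x$, so we find the stated expansion, with
\begin{align*}
\mathfrak c={}&2w_1w_2-G(w_1+w_2)+\tfrac12(G^2+H^2)\\
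&-\frac{(w_1^2k_1G_1-w_2^2k_2G_2)+w_1w_2(k_1H_2-k_2H_1)}{w_1-w_2}.
\end{align*}
As $\rho\to0$ we have $w_j\to\frac15$, $G\to\frac2{15}$ and $H\to\frac4{15}$. The first line therefore tends to $\frac{16}{225}$. The two terms of the numerator are equivalent to $\frac{128}{1125}\rho$ and $-\frac{16}{1125}\rho$, and the denominator to $-\frac85\rho$. Thus $\mathfrak c\to\frac{16}{225}+\frac{14}{225}=\frac2{15}$.
\end{proof}

\subsection{Choice of the packets}
\begin{proof}[Proof of Proposition \ref{propL}]
We may assume that $\varphi\in C^\infty([a,l_1])$. Fix an interval $\omega_0=(x_0-r_0,x_0+r_0)\subset\omega$ with $r_0<a/4$. Choose $\rho$ so small that $\mathfrak c\neq0$ and that $q=1-c_2/c_1$ satisfies $|q|L<r_0$. Packets which start in $\omega_0$ then lie in $(0,a)$ at the time $\sigma_*=(x_0-a/2)/c_1$.

Pick a smooth function $\Pi_0>0$ on $[a,l_1]$ with $-\mathfrak c\,\Pi_0'=\varphi$. Since $q\ne0$, there is $\phi_2\in C_c^\infty(\omega_0)$ such that $\phi_2^2(x_0+q(x-x_0))=\Pi_0(x)$ on $[a,l_1]$. A change of variables gives
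\[
\Pi(x)=w_1\int\phi_1^2(x')\,\phi_2^2\big(x'+q(x-x')\big)\,dx' .
\]
Taking $w_1\phi_1^2$ to be a narrow mollifier centred at $x_0$, we obtain $\|\mathfrak c\,\Pi'+\varphi\|_{L^2(a,l_1)}\le\delta/3$.

Let $V$ be the formal solution truncated after the order $\e^5$. For $0\le\sigma\le\sigma_*$ it is real, is compactly supported in $(0,L)$, and solves \eqref{resc2} up to $O(\e^5)$. Moreover $V(0)=\e^4(u_*+\psi)$ with $\psi\in C_c^\infty(\omega)$, and
\[
\limsup_{\e\to0}\|V_x\|_\infty\le M:=2\sum_jk_j\|\phi_j\|_\infty .
\]
Let $\tau=\e^4\sigma_*$, and let $v$ be the free solution with $v(0)=\e^4(\bar u(T-\tau)+\psi)$. The $L^2$ energy inequality reads
\[
\frac d{d\sigma}\|v-V\|^2\le\|V_x\|_\infty\|v-V\|^2+C\e^5\|v-V\| .
\]
It gives $\limsup_{\e\to0}\e^{-4}\|(v-V)(\sigma_*)\|\le e^{M\sigma_*}\|\bar u(T)-u_*\|$. Since $M$ does not depend on $u_*$, we can choose $u_*$ so that the right side is at most $\delta/4$. On $(a,l_1)$ only the mean contributes to $V(\sigma_*)$, and Lemma \ref{deposit} gives the conclusion for small $\e$.
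\end{proof}

\section{Regional controllability: Proofs of the main results}\label{proofs}
\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\mathcal R(t_0)$, $t_0>0$, be the set of states reached from $u_0$ at time $t_0$ by $L^2$ forces compactly supported in $(0,t_0]\times\omega$. Let $u$ be such a trajectory and $\psi\in C_c^\infty(\omega)$. Take a smooth $g(t)$ which vanishes near $0$ and satisfies $g(t_0)=1$. Then $u+g\psi$ solves \eqref{sys} with the additional force
\[
g'\psi+g(\psi'+\psi'''-\psi^{(5)})+\partial_x\big(gu\psi+\tfrac12g^2\psi^2\big),
\]
which is of the same kind. Switching the force off at time $t_0=T-\tau$, we get
\begin{equation}\label{kick}
S(\tau)\big(\mathcal R(T-\tau)+C_c^\infty(\omega)\big)\subset\mathcal R(T).
\end{equation}

Let $\bar u(t)=S(t)u_0$. If $a<l_1$, apply Proposition \ref{propL} with $\varphi=u_1-\bar u(T)$. By \eqref{kick} we obtain a controlled trajectory $\tilde u$, free near $t=T$, such that $\tilde u(T)$ is as close to $u_1$ in $L^2(a,l_1)$ as we wish. If $a\ge l_1$, which includes the case $a=l_1=0$, take $\tilde u=\bar u$.

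By Lemma \ref{smooth}, $\tilde u$ is a regular free solution on some interval $[T_0,T]$. Apply Proposition \ref{propR} to it, with $\varphi=1_{(l_1,L)}(u_1-\tilde u(T))$. By \eqref{kick} we reach, with a force vanishing near $t=T$, a state arbitrarily close in $\|\cdot\|_\alpha$ to the function equal to $\tilde u(T)$ on $(0,l_1)$ and to $u_1$ on $(l_1,L)$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Pick $l''\in(l_1',l_2)$. Let $u^-$ be the trajectory given by Theorem A, with $l''$ in place of $l_1'$, for the data $1_{(0,l_2)}u_0$ and $1_{(0,l_2)}u_1$. This fixes $\delta_0$. Let $u^+$ be given by Theorem \ref{thm1} with $a=l_1$. Denote the two forces by $f^\pm$.

Take a smooth $\mu:\R\to[0,1]$ with $\mu=1$ for $x\le l_1'$ and $\mu=0$ for $x\ge l''$. The function $u=\mu u^-+(1-\mu)u^+\in\mathcal X_T$ starts from $u_0$ and has the required properties at time $T$. It solves \eqref{sys} with the force $\mu f^-+(1-\mu)f^+$, plus terms supported in $[l_1',l'']$. These are a fourth order operator applied to $u^--u^+\in L^2(0,T;H^2)$, and derivatives of order at most one of functions in $L^\infty(0,T;L^1)$. All of them belong to $L^2(0,T;H^{-2})$.
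\end{proof}

\section{Further comments and open issues}\label{comments}
\begin{itemize}
\item[i.] \emph{Boundary control.} Apply Theorem \ref{thm1} on $(-1,L)$ with $\omega=(-1,0)$, and restrict the solution to $(0,L)$. This gives small-time global approximate controllability in $L^2((0,L),(L-x)^\alpha dx)$, $\alpha>7$, with no internal force and with $u(t,0)$ and $u_x(t,0)$ as the only controls.

\item[ii.] \emph{Comparison with KdV.} For the KdV equation, the ratio $\frac37$ in \eqref{37} becomes $\frac13$, and $1+\xi^4$ becomes $1+\xi^2$. The factor $(4+12\xi^4)/7$ in \eqref{Khat} is then replaced by $\frac23(1+\xi^2)$, and the double poles cancel. This agrees with the elasticity of KdV solitons. The local regional results of \cite{CPR} and \cite{CG} are parallel, but the mechanism of Section \ref{right} distinguishes the two equations.

\item[iii.] \emph{The exponent $7$.} The norm $\|\cdot\|_7$ is invariant under the scaling of the leading part of the equation about $x=L$. At time $T$ our solitary waves are still present near $x=L$, and their norm $\|\cdot\|_\alpha$ does not tend to zero if $\alpha\le7$. We do not claim that the theorem fails for such $\alpha$.
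\end{itemize}

To remove the weight by this method, one would have to describe the collision of the train with the right endpoint, which is not a perturbative problem.

\medskip
\noindent\textbf{Problem $\mathcal A$.} If $l_2<L$, is \eqref{sys} globally approximately controllable in $L^2(0,L)$ in every time? By the local result of \cite{Chen}, this would imply small-time global null controllability.

\medskip
\noindent\textbf{Problem $\mathcal B$.} How does the least size of the control in Theorem \ref{thm1} depend on $\delta$ and on the target? Our use of Lemma \ref{inter} is not quantitative.

\end{document}
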